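# WhiteQueen: An Online Algorithm for Minimax Activity Shaping in Changing Social Networks, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign in a social network often has a concrete target: every user should act twice a day, or total activity should reach a milestone soon. Can an online algorithm meet such a target almost as cheaply as the best feedback policy, even when influence changes at random? We answer this question for multidimensional Hawkes processes with linear or saturating responses and general kernels. The influence matrix may follow any observed random process that can be simulated.

Let $Q$ be the number of actions that a target requires and $W$ the size of the instance. For every integer $K\ge1$, our algorithm, WhiteQueen, runs in time $W^{O(K)}$. If some feedback policy attains loss $L$, WhiteQueen attains $(1+\epsilon)L$ with $O(K(Q/L)^{1/K}/\epsilon)$ times its budget. We prove unconditionally that this trade-off is tight up to constant factors in the exponents. In particular, a polylogarithmic budget factor costs $W^{\Theta(\log W/\log\log W)}$ simulations.

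## 1 Introduction

When a platform pays a user to post, her followers may respond, and their followers may respond in turn. These cascades take time, and the influence that carries them can change while they unfold. A platform that wants every user to be active therefore faces a problem of timing. If it acts early, it pays to reach users who would have acted anyway. If it waits, it may no longer be able to reach those who stay silent. How many incentives does it need, and how hard is it to decide when to give them?

Farajtabar et al. [8, 9] formulated activity shaping for Hawkes processes, including minimax objectives on *expected* activity. Zarezade et al. [20, 21] treated it as a feedback control problem. Their algorithm, Cheshire, handles a quadratic loss and constant influence through a Riccati equation. They motivate the problem by a daily quota for each user, and they evaluate Cheshire partly by the time it takes to reach a milestone, but neither objective is quadratic. They leave minimax losses and time-varying influence as open problems.

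In this paper, we treat these two problems together. Our losses concern *realized* activity and include quotas, the largest shortfall of any user, and the time to a milestone. Two features make the problem difficult:

- **I.** The losses are in general neither convex nor submodular, and incentives change the distribution of what is observed next.
- **II.** Decisions must be made before earlier cascades have finished, and an opportunity that is passed over may not return.

We determine the trade-off between computation and budget (Theorems 4 and 5). For a constant target loss and accuracy, time $W^{O(K)}$ suffices to compete with every feedback policy using $O(KQ^{1/K})$ times its budget. The exponent does not depend on the horizon, the network or the strength of influence. Conversely, for an absolute constant $c>0$, an algorithm limited to $W^{cK}$ simulations needs a factor $\Omega(Q^{1/(K+1)}/(K\log(K+2)))$, however much it computes.

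Taking $K\approx\log Q$ gives a factor $O(\log Q)$, and improving its order is NP-hard. By comparison, open-loop policies can lose a factor $\Omega(Q)$, even in the model of [20].

### 1.1 Further related work

Recent work on controlled Hawkes processes addresses general kernels through Markovian approximation and reinforcement learning [3]. We know of no earlier approximation guarantee against the best feedback policy for the losses studied here.

In influence maximization, Mossel and Roch [17] showed by a coupling that local diminishing returns imply global ones. Lemma 3 is a version of their principle in which future incentives depend on the process. Adaptive submodularity [12] fails when cascades are only partly observed [19], and we do not use it.

Dividing progress by the remaining deficit is an idea from submodular ranking [2, 14]. Factors of the form $Q^{1/K}$ are known for stochastic submodular cover with $K$ rounds of adaptivity [1, 10], where items do not expire, and for set cover with few passes [6]. The nested sets in [6] inspired the covering structure of our lower bound.

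Sampling methods for multistage problems are typically exponential in the number of stages [15, 18]. The closest work that avoids this is by Goldberg and Chen [11] for optimal stopping, Cetin et al. [5] for packing, and Zhang and Jaillet [22] for convex programs. We take from them the idea of evaluating an iteratively defined policy by nested simulation. Their guarantees are additive, and their randomness does not depend on the decisions. Ours is multiplicative and allows endogenous cascades.

## 2 Preliminaries

In this section, we recall how point processes are built by thinning and then describe the network model.

### 2.1 Point processes and thinning

There are $n$ users and a horizon $T$. Let $\Pi$ be a Poisson process of points $(t,i,\theta)\in(0,T]\times[n]\times\mathbb R_+$, with unit rate in $(t,\theta)$ for each $i$. Given predictable intensities $\lambda_i(t)$, user $i$ acts at time $t$ when $\Pi$ has a point $(t,i,\theta)$ with $\theta\le\lambda_i(t)$ [4]. We call $\theta$ the *mark* of the action. The process $N_i(t)$ counts the actions of user $i$, and the *history* $H$ is the set of all actions $(t,i)$.

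We use two standard facts. The expected number of points between two predictable curves is the expected area between them. Given the past and the time and user of the next action, its mark is uniform on $[0,\lambda_i(t)]$.

### 2.2 Modeling actions under changing influence

An observed process $\xi$, independent of $\Pi$, describes the *environment*. Its past $\xi[0,t]$ determines exogenous rates $\mu_i(t)\ge0$ and influences $a_{ij}(t)\ge0$. The intensities are

$$
\lambda_i(t)=\phi_i\Big(\mu_i(t)+\sum_j a_{ij}(t)\int\kappa(t-s)\,dN_j(s)\Big). \tag{1}
$$

Each link $\phi_i:\mathbb R_+\to\mathbb R_+$ is nondecreasing, concave and Lipschitz. The kernel $\kappa\ge0$ has bounded variation and vanishes on $(-\infty,0]$. The model of [20] has $\phi_i(x)=x$, constant coefficients and an exponential kernel.

We assume no independence or Markov property for $\xi$. We only assume a *simulator*. It takes an initial segment of the real path, or of a path it returned earlier, and draws an independent continuation from the conditional law.

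## 3 Problem Formulation

In this section, we add incentives to the model and define the losses.

### 3.1 Steering actions with incentives

A *policy* creates incentivized actions for users in a given set $\mathcal I\subseteq[n]$. We count them by $M_j(t)$, write $|M|$ for their total, and replace $dN_j$ by $dN_j+dM_j$ in Eq. 1. The history $H$ still contains only organic actions.

A policy may use everything observed so far and private randomness. It may sample incentives from a control intensity, as Cheshire does, or give several at once. It may also depend on the law of $\xi$ and need not be computable. An *algorithm* is a policy that accesses this law only through the simulator.

### 3.2 The (online) activity shaping problem

A *goal* is a nonincreasing function $d$ from histories to $\{0,1,\dots,Q\}$ with diminishing returns:

$$
d(H)-d(H\cup\{e\})\ \ge\ d(H')-d(H'\cup\{e\})\qquad\text{for } H\subseteq H'.
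$$

We call $d(H)$ the *deficit*, and the goal is met when it is zero. We consider losses

$$
\ell(H)=\sum_g\alpha_g\,\mathbf 1\{d_g(H)>0\},\qquad \alpha_g\ge0,\quad\sum_g\alpha_g=1. \tag{2}
$$

These include the following objectives, for any set of target users.

- **Quotas.** With the single goal $d=\sum_{i}\sum_{l=1}^T(q-N_i(l)+N_i(l-1))^+$, the expected loss is the probability that some user acts fewer than $q$ times on some day.
- **Minimax loss.** The goals $d_g=\sum_i(g-N_i(T))^+$ for $g\in[q]$, equally weighted, give $\ell=\frac1q\max_i(q-N_i(T))^+$.
- **Milestones.** The goals $d_g=(q-\sum_iN_i(g))^+$ for $g\in[T]$, equally weighted, give the fraction of days that end before the $q$-th action.

We are given a budget $B>0$, a target loss $L\in(0,1]$ and an accuracy $\epsilon\in(0,1]$. The *size* $W\ge2$ is a given upper bound on:

- $n,T,B,Q,1/L,1/\epsilon$ and the number of goals;
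- all $\mu_i(t)$, $a_{ij}(t)$ and $\phi_i(0)$;
- the Lipschitz constants of the links and the total variation of $\kappa$.

Arithmetic, random draws, function evaluations and simulator calls have unit cost.

**Definition.** The pair $(B,L)$ is *attainable* if some policy has $\mathbb E|M|\le B$, $\mathbb E\,\ell(H)\le L$ and $\mathbb E|H|\le W$.

The last condition lets the running time depend on the number of actions to be simulated. We do not assume that the network is subcritical.

For these losses, feedback is essential (proven in Appendix A):

**Proposition 1.** *For every $Q\ge11$ there is a linear network with constant coefficients, an exponential kernel and a minimax loss over $Q$ users in which $(11,1/10)$ is attainable, while every open-loop policy with $\mathbb E|M|\le Q/8$ has expected loss above $1/2$.*

## 4 Online Control Algorithm

In this section, we reduce the problem to finitely many decisions, define the algorithm, and state its guarantee.

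Fix a time grid, a multiplicity $R$ and a cap $\Lambda$. A *slot* is one of $R$ copies of a pair consisting of a grid time and a user in $\mathcal I$. Number the slots $o=1,\dots,m$ in order of their times $t_o$.

For a set $S$ of slots, let $H(S)$ be the history obtained from $(\xi,\Pi)$ with incentives $S$ and links $\min(\phi_i,\Lambda)$. Induction over the points of $\Pi$ shows that $H(S)$ increases with $S$. It also shows that $H(S)$ is contained in the real history whenever the real incentives include $S$. Little is lost by this restriction (proven in Appendix B):

**Lemma 2.** *One can choose $m,\Lambda\le W^{O(1)}$ so that the following holds. If a policy attains $(B,L)$, there is a random set $O$ of slots with*

$$
\mathbb E|O|\le B,\qquad \mathbb E\,\ell(H(O))\le(1+\epsilon/2)L.
$$

*Whether $o\in O$ is determined by that policy's private randomness and by $(\xi,\Pi)$ up to time $t_o$.*

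Fix an integer $K\ge1$ and set

$$
\rho=(Q/L)^{1/K},\qquad \beta_k=\rho^{K-k},\qquad \tau=\frac{\epsilon L}{8\rho B},\qquad J=\Big\lceil\Big(\frac m{\tau B}\Big)^2\Big\rceil.
$$

The algorithm runs $2K$ *layers* side by side. Let $G_k$ be the set of slots selected by layers $1,\dots,k$ over the whole horizon, with $G_0=\emptyset$. Layer $k$ tries to reduce

$$
f_k(H)=\sum_g\alpha_g\frac{d_g(H)}{\max\{d_g(H(G_{k-1})),\ \beta_{k-1}\}}. \tag{3}
$$

Define

$$
\Delta_k(S,o)=f_k(H(S))-f_k(H(S\cup\{o\})),\qquad G_{k,o}=G_{k-1}\cup(G_k\cap[o-1]).
$$

Layer $k$ selects $o$ when its estimate of $\Delta_k(G_{k,o},o)\in[0,1]$ is at least $\tau$. It thus accounts for its own past and for both the past and the future of the lower layers. We name the algorithm after Carroll's White Queen, who remembers the future.

> **Algorithm 1: WhiteQueen**
>
> 1. When user $i$ acts at time $t$, record a mark drawn uniformly from $[0,\lambda_i(t)]$.
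> 2. At each slot $o$, call Decide$(k,o)$ for $k=1,\dots,2K$. Give the incentive if a layer selects $o$.
>
> **Decide$(k,o)$**
>
> 1. Perform $J$ independent rollouts:
>    - Copy $\xi[0,t_o]$, the decisions made so far by layers $1,\dots,k$, and the marked points of $H(G_{k,o})$ up to $t_o$.
>    - Continue $\xi$ with the simulator. Draw fresh Poisson points after $t_o$ with marks at most $\Lambda$.
>    - In this copy, for $o'=o+1,\dots,m$ and, at each $o'$, for $j=1,\dots,k-1$, call Decide$(j,o')$.
>    - Compute $\Delta_k(G_{k,o},o)$ in the copy.
> 2. Select $o$ if the average $\hat w_k(o)$ of the $J$ values is at least $\tau$.

By Section 2.1, replacing the recorded marks by the true ones does not change the law of the run, so we analyze it with the true marks. All copied points belong to the real history and are therefore available.

Let $U_{k,o}$ be the independent random seed of the top-level call Decide$(k,o)$, including all its nested simulations. Let $\mathcal F_o$ be generated by $(\xi,\Pi)$ up to $t_o$, the private randomness behind $O$, and all seeds $U_{j,o'}$ with $o'\le o$. Put

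$$
w_k(o)=\mathbb E[\Delta_k(G_{k,o},o)\mid\mathcal F_o].
$$

The key step compares this quantity with the value of a slot to the competing policy (proven in Appendix C):

**Lemma 3 (Diminishing returns under feedback).** *For all $k$ and $o$,*

$$
\mathbb E\big[\Delta_k\big(G_k\cup(O\cap[o-1]),\,o\big)\ \big|\ \mathcal F_o\big]\le w_k(o).
$$

This leads to our first main result (proven in Appendix D):

**Theorem 4.** *If $(B,L)$ is attainable, then for every $K\ge1$ WhiteQueen satisfies*

$$
\mathbb E\,\ell(H)\le(1+\epsilon)L,\qquad \mathbb E|M|\le\frac{30K}{\epsilon}\Big(\frac QL\Big)^{1/K}B.
$$

*It makes at most $W^{O(K)}$ simulator calls and takes expected time $W^{O(K)}$, plus one intensity evaluation per observed action.*

With $K=\lceil\ln(eQ/L)\rceil$, the budget factor is $O(\epsilon^{-1}\log(eQ/L))$. For a hard budget, one can stop after $1/\delta$ times the bound on $\mathbb E|M|$. By Markov's inequality, this adds at most $\delta$ to the expected loss.

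## 5 Lower Bounds

In this section, we show that neither the cost of simulation nor the logarithmic budget factor can be avoided.

### 5.1 The number of simulations

Our second main result needs no complexity assumption (proven in Appendix E):

**Theorem 5.** *Let $K\ge1$ and $b\ge4$ be integers and let $Q=b^{K+1}$. There is a finite family of instances that differ only in the law of the environment. They have linear links, kernel $e^{-t}$ and size $W\le Q^{O(1)}$, with an absolute exponent. The loss indicates that one of $Q$ target users never acts. For a common budget $B$:*

1. *The pair $(B,1/10)$ is attainable in every instance.*
2. *If an algorithm makes at most $(Q/2)^K/8$ simulator calls and has expected loss at most $1/2$ in every instance, then in some instance*

$$
\mathbb E|M|\ge\frac{Q^{1/(K+1)}}{40(K+2)\ln(K+2)}\,B.
$$

In these instances, a cheap campaign must follow a hidden chain of influencers. Identifying one link of the chain requires identifying the next link in many different futures, so the cost multiplies along the chain.

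**Corollary 6.** *Fix $L=1/10$, $\epsilon=1$ and $c\ge2$. The worst-case number of simulator calls needed for a budget factor $O(\log^cW)$ is $W^{\Theta(\log W/\log\log W)}$.*

For the upper bound, take $K=\Theta(\log W/\log\log W)$ large enough that $(Q/L)^{1/K}=O(\log W)$ in Theorem 4. For the lower bound, take $b=\lceil K^{c+3}\rceil$ in Theorem 5. Then $\log W=\Theta(K\log K)$, and $b/(K\log K)$ grows faster than $\log^cW$.

### 5.2 The budget factor

The logarithmic factor is needed even in the model of [20] (proven in Appendix F):

**Proposition 7.** *Consider linear networks with constant coefficients and an exponential kernel. Suppose a quasi-polynomial-time algorithm has expected loss at most $1/2$ and $\mathbb E|M|\le\frac15B\ln Q$ whenever $(B,1/10)$ is attainable and $Q$ is large. Then every problem in NP has a randomized quasi-polynomial-time algorithm.*

## 6 Conclusions

We showed that quota, minimax and milestone targets can be met online, under saturation and randomly changing influence, with a logarithmic factor more incentives than the best feedback policy needs. For constant loss and accuracy, polynomial time gives a factor $O(Q^\delta)$ for any fixed $\delta>0$, and it cannot give a polylogarithmic one.

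These results concern worst-case complexity, and WhiteQueen is not practical as stated. Theorem 5 also relies on an environment that is accessed as a black box. Whether a polylogarithmic factor is achievable in polynomial time for a known, constant influence matrix remains open.

## A Proof of Proposition 1

Take $T=1$, $\kappa(t)=e^{-t}$ and $Q$ targets, each with exogenous rate $\mu=\ln(Q/4)\ge1$. Each target has its own influencer, with weight $10\mu$. Influencers have no organic activity, and only they can be incentivized. The loss indicates that some target never acts.

At time $1-1/\mu$, incentivize the influencer of each silent target. This costs $Qe^{1-\mu}=4e<11$ in expectation. Each such target then receives integrated intensity at least $10\mu(1-e^{-1/\mu})\ge5$. The expected loss is at most $11e^{-5}<1/10$.

An open-loop policy chooses its incentives independently of $\Pi$. If $\mathbb E|M|\le Q/8$, then with probability at least $3/4$ it leaves at least $Q/2$ targets unaided. These all act with probability at most $(1-4/Q)^{Q/2}\le e^{-2}$. The expected loss is therefore at least $\frac34(1-e^{-2})>1/2$. ∎

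## B Proof of Lemma 2

Put $\delta=\epsilon L/2$, $R=\lceil4W/\delta\rceil$ and $\Lambda=W+W^2+W^3R$. Take the coarsest uniform grid on $[0,T]$ whose step $h$ satisfies $nW^3Rh\le\delta/2$. Then $m,\Lambda\le W^{O(1)}$.

Run the attaining policy on $(\xi,\Pi)$, obtaining $H^*$ and $M^*$. Define $O$ by moving each of its first $R$ incentives before $T$ to an unused slot of the same user at the next strictly later grid time. This set has the required measurability, and $\mathbb E|O|\le B$.

By Markov's inequality, $|H^*|+|M^*|\le R$ except with probability $\delta/2$. On this event the policy's intensities never exceed $\Lambda$, because $\kappa\le W$.

Let $\lambda'_i$ be the capped intensity computed from $H^*$ and the first $R$ original incentives. Let $\lambda''_i$ be the capped intensity computed from $H^*$ and $O$. Bounded variation gives $\int|\kappa(t-s)-\kappa(t-s')|\,dt\le W|s-s'|$, so

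$$
\sum_i\int_0^T|\lambda_i'-\lambda_i''|\,dt\le nW^3Rh\le\delta/2.
$$

Both intensities are predictable. Hence, except with probability $\delta/2$, no point of $\Pi$ lies between them.

Outside the two exceptional events, induction over the points gives $H(O)=H^*$. Since $0\le\ell\le1$, we obtain $\mathbb E\,\ell(H(O))\le L+\delta$. ∎

## C Proof of Lemma 3

The event $\{o\in G_k\}$ belongs to $\mathcal F_o$, and on it the left side is zero. Assume $o\notin G_k$, and write

$$
S=G_{k,o},\qquad S'=G_k\cup(O\cap[o-1]).
$$

Then $S\subseteq S'$ and $o\notin S'$.

Condition on $\mathcal F_o$, all of $\xi$, all seeds, and the times and users of the points after $t_o$ with marks at most $\Lambda$. The marks of these points are independent and uniform on $[0,\Lambda]$.

We couple two runs of the layers under this conditioning. In run 1, let $X=H(S)$ and $X^+=H(S\cup\{o\})$. In run 2, let $Y=H(S')$ and $Y^+=H(S'\cup\{o\})$. We process the points in time order and maintain two properties:

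1. The set $H(S)$ is the same in both runs, marks included, and layers $1,\dots,k-1$ have made the same decisions.
2. $Y^+\setminus Y\subseteq X^+\setminus X$.

Both hold at time $t_o$. Property 1 and monotonicity in run 2 imply $X\subseteq Y$.

At the next point, let $x,x^+,y,y^+$ be the capped intensities of its user in the four histories. The argument of the link is at least as large for $Y$ as for $X$. By property 2, it increases by no more from $Y$ to $Y^+$ than from $X$ to $X^+$. The capped link is nondecreasing and concave, so

$$
x\le y,\qquad 0\le\eta:=y^+-y\le x^+-x.
$$

If the point has mark $\theta$ in run 1, give it the following mark in run 2:

$$
\theta'=\begin{cases}\theta+y-x,&\theta\in(x,x+\eta],\\ \theta-\eta,&\theta\in(x+\eta,y^+],\\ \theta,&\text{otherwise.}\end{cases}
$$

This map preserves the uniform law on $[0,\Lambda]$ and depends only on earlier marks. Run 2 therefore has the correct law.

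The map fixes $[0,x]$ pointwise and preserves its complement, so $H(S)$ and its marks still agree. Layers below $k$ read only marked points of $H(G_{k-1})\subseteq H(S)$, so their decisions still agree. If the point joins $Y^+\setminus Y$, then $\theta\in(x,x+\eta]\subseteq(x,x^+]$, so it also joins $X^+\setminus X$. Both properties persist.

At time $T$, property 1 shows that $H(G_{k-1})$, and hence the function $f_k$, is the same in both runs. This function is nonincreasing and has diminishing returns. Thus

$$
f_k(Y)-f_k(Y^+)\le f_k(X)-f_k\big(X\cup(Y^+\setminus Y)\big)\le f_k(X)-f_k(X^+).
$$

Taking expectations given $\mathcal F_o$ proves the lemma. ∎

## D Proof of Theorem 4

Write $H_k=H(G_k)$.

**Sampling error.** The variable $\Delta_k(G_{k,o},o)$ does not depend on the seeds $U_{j,o}$ with $j\ge k$. Condition on the remaining variables that generate $\mathcal F_o$.

Each rollout draws the future environment, points and lower-layer seeds from their true conditional law. Past points outside $H(G_{k,o})$ belong to none of the histories it evaluates, so omitting them changes nothing. The $J$ values are therefore conditionally independent, lie in $[0,1]$, and have mean $w_k(o)$. Hence

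$$
\sum_o\mathbb E|\hat w_k(o)-w_k(o)|\le m/\sqrt J\le\tau B. \tag{4}
$$

Errors do not accumulate through the recursion, because a rollout simulates the lower layers exactly as the randomized procedures they are.

**Cost of one layer.** The event that layer $k$ selects $o$ belongs to $\mathcal F_o$ and implies $\hat w_k(o)\ge\tau$. Over the selected slots, the values $\Delta_k(G_{k,o},o)$ telescope to $f_k(H_{k-1})-f_k(H_k)$. By Eq. 4,

$$
\tau\,\mathbb E|G_k\setminus G_{k-1}|\le\mathbb E f_k(H_{k-1})+\tau B. \tag{5}
$$

**Progress of one layer.** Add the slots of $O\setminus G_k$ to $G_k$ in order. The event $\{o\in O\setminus G_k\}$ belongs to $\mathcal F_o$ and implies $\hat w_k(o)<\tau$. Lemma 3 and Eq. 4 give

$$
\mathbb E\big[f_k(H_k)-f_k(H(G_k\cup O))\big]\le\mathbb E\sum_{o\in O\setminus G_k}w_k(o)\le2\tau B. \tag{6}
$$

For each goal $g$, suppressing its index, define

$$
I=\mathbf 1\{d_g(H(O))=0\},\qquad x_k=\frac{d_g(H_k)}{\beta_k},\qquad r_k=\frac{d_g(H_k)}{\max\{d_g(H_{k-1}),\beta_{k-1}\}}.
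$$

Write $\langle Z\rangle=\mathbb E\sum_g\alpha_gZ_g$. Lemma 2 says that $\langle1-I\rangle\le(1+\epsilon/2)L$.

Every goal contributes a nonnegative amount to the difference in Eq. 6. A goal with $I=1$ contributes $\alpha_gr_k$, since $H(O)\subseteq H(G_k\cup O)$. Therefore

$$
\langle Ir_k\rangle\le2\tau B. \tag{7}
$$

**Summing over layers.** For $x\ge0$ and $y\ge1$,

$$
\min(1,x)+\ln\max(1,x)-\ln y\le x/y.
$$

For $x\ge1$ this is $1+\ln(x/y)\le x/y$. For $x<1$ it follows from $x(1-1/y)\le1-1/y\le\ln y$.

Apply it with $x=x_k$ and $y=\max(1,x_{k-1})$, so that $x/y=\rho r_k$. The logarithms telescope, and $x_0\le L\le1$. This gives $\sum_{k=1}^{2K}\min(1,x_k)\le\rho\sum_{k=1}^{2K}r_k$. By Eq. 7,

$$
\Big\langle I\sum_{k=1}^{2K}\min(1,x_k)\Big\rangle\le4K\rho\tau B=\frac{K\epsilon L}2. \tag{8}
$$

**Loss.** Suppose $d_g(H_{2K})>0$. For $K\le k\le2K$ we have $d_g(H_k)\ge1\ge\beta_k$, so $x_k\ge1$. By Eq. 8,

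$$
\mathbb E\,\ell(H_{2K})\le\langle1-I\rangle+\epsilon L/2\le(1+\epsilon)L.
$$

The real history contains $H_{2K}$, so its loss is no larger.

**Budget.** We have $\mathbb Ef_k(H_{k-1})=\langle\min(1,x_{k-1})\rangle$. Using $x_0\le L$, splitting the other terms according to $I$, and applying Eq. 8,

$$
\sum_{k=1}^{2K}\mathbb Ef_k(H_{k-1})\le L+(2K-1)\tfrac32L+\tfrac12KL\le\tfrac72KL.
$$

Summing Eq. 5 yields $\mathbb E|G_{2K}|\le28K\rho B/\epsilon+2KB\le30K\rho B/\epsilon$.

**Time.** Since $\tau B\ge1/(8W^4)$, we have $J\le W^{O(1)}$. Let $C_k$ be the largest number of rollouts, nested ones included, that layers $1,\dots,k$ use on one slot. Then $C_0=0$ and $C_k\le C_{k-1}+J(1+mC_{k-1})$, so $C_k\le(3mJ)^k$.

Apart from nested calls, a rollout makes one simulator call and takes time polynomial in $W$, $K$ and its number of points. That number is stochastically dominated by a Poisson variable of mean $n\Lambda T$. The total is $W^{O(K)}$ in expectation. ∎

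## E Proof of Theorem 5

**The hidden tree.** Put $\gamma=1/(bQ^3)$. A *labeling* $\Gamma$ is a matrix with $b$ rows and $\gamma^{-2}$ columns. Each row contains each symbol of $[b]$ exactly $Q^3$ times and is blank elsewhere. The *support* of a row is its set of $1/\gamma$ nonblank columns.

The nodes of a tree of depth $K$ are the sequences of at most $K$ labelings. An instance consists of a root value $z_0\in[b]$ and, for each internal node $x$, an ordering $\pi_x$ of the columns. If $x$ has value $u$, its child $(x,\Gamma)$ has as value the first nonblank entry of row $u$ of $\Gamma$ in the order $\pi_x$.

The environment draws independent uniform labelings $\Gamma_1,\dots,\Gamma_K$ and reveals $\Gamma_j$ at time $j+1$. Let $z_j$ be the value of $(\Gamma_1,\dots,\Gamma_j)$. At time $K+1$, the environment also reveals $z_K$.

**The network.** Set $T=K+2$ and $C=8Q$. The targets are the vectors $v=(v_0,\dots,v_K)\in[b]^{K+1}$. The other users form pairs of an *influencer* and a *relay*, and only influencers can be incentivized. There is a pair $(0,u)$ for each $u\in[b]$, and a pair $(j,u,i)$ for each stage $j\in[K]$, row $u$ and column $i$. The nonzero coefficients are as follows.

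- During $[j,j+1)$, an influencer of stage $j$ affects its relay. The weight is $\gamma$ for $j=0$ and $C$ otherwise.
- During $[1,2)$, relay $(0,u)$ affects the targets with $v_0=u$, with weight $C$.
- During $[j+1,j+2)$, if $\Gamma_j(u,i)$ is nonblank, relay $(j,u,i)$ affects the targets with $v_{j-1}\ne u$ and $v_j=\Gamma_j(u,i)$, with weight $C$.
- During $[K+1,K+2)$, targets with $v_K\ne z_K$ have exogenous rate $C$.

**A cheap policy.** Let $r=\lceil\gamma^{-1}\ln(20(K+1))\rceil\le\gamma^{-2}$ and $B=(K+2)r$. At time $0$, give $2r$ incentives to influencer $(0,z_0)$. At time $j\in[K]$, incentivize $(j,z_{j-1},i)$ for the first $r$ columns $i$ in the ordering of the node $(\Gamma_1,\dots,\Gamma_{j-1})$. In each fixed instance, this policy uses only past observations.

Relay $(0,z_0)$ stays silent with probability $\exp(-2r\gamma(1-1/e))\le e^{-r\gamma}$. At each later stage, the chosen columns miss the support of row $z_{j-1}$ with probability at most $e^{-r\gamma}$. These failures have total probability at most $1/20$. If none occurs, some chosen column has entry $z_j$ at every stage $j\ge1$.

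Consider a target with $v_K=z_K$, and let $j$ be the first index with $v_j=z_j$. It is affected by relay $(0,z_0)$ if $j=0$, and otherwise by a chosen relay of stage $j$ with entry $z_j$. All other targets receive the exogenous rate.

Each of the $K$ needed later relays receives integrated intensity at least $Ce^{-2}\ge Q$. Once the relays act, so does each target. The expected loss is thus at most $1/20+(K+Q)e^{-Q}<1/10$.

The expected number of organic actions is at most $CB+QC(1+CB)$, so we may take $W\le Q^{O(1)}$. This proves part 1.

For part 2, draw $z_0$ and all orderings independently and uniformly.

**Lemma 8.** *Suppose a procedure makes at most $q\le(Q/2)^K/8$ simulator calls, each from the root or from an initial segment of an earlier output, and returns $V\subseteq[b]$. Then $\mathbb P(z_0\in V)\le1/4+\mathbb E|V|/b$.*

*Proof.* We implement the simulator so that it rarely reads $z_0$.

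*Step 1: supports overlap little.* Draw in advance the list of $qK$ independent labelings from which the simulator takes its new labelings. For two of them and a fixed row, the supports share at least $Q$ columns with probability at most $\binom{1/\gamma}{Q}\gamma^Q\le1/Q!$.

Since $Q\ge16K$, we have $Q!\ge Q^{Q/2}\ge Q^{8K}$. So some such overlap occurs with probability at most $b(qK)^2/Q!\le Q^{3-6K}\le1/8$. Condition on a list with no such overlap. The list is independent of the instance.

*Step 2: a few children look almost independent.* Fix a node with value $u$ and $d\le Q$ distinct children whose last labelings come from the list. Let $P_u(p_1,\dots,p_d)$ be the probability, over the node's ordering, that their values are $p_1,\dots,p_d$. We claim that

$$
P_u(p_1,\dots,p_d)\ge\nu_d:=\Big(\frac{1-1/Q}{b}\Big)^d. \tag{9}
$$

Call a column *shared* if it lies in at least two of the $d$ supports of row $u$. Each support has fewer than $Q^2$ shared columns. Let $E_l$ be the event that the first column of the $l$-th support is unshared and has entry $p_l$. Then $\mathbb P(E_l)\ge(Q^3-Q^2)/(bQ^3)$.

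Generate the ordering by sorting independent uniform scores, lowest first. Given the scores of the shared columns, the events $E_l$ are independent, and their conditional probabilities are nondecreasing in those scores. Harris's inequality [13] states that $\mathbb E\prod_l h_l\ge\prod_l\mathbb Eh_l$ for nonnegative nondecreasing functions $h_l$ of independent variables. This proves Eq. 9.

Put $\nu_0=1$ and $\nu_d=0$ for $d>Q$, so that $P_u\ge\nu_d$ for every $d$.

*Step 3: a lazy node.* We use a device from indistinguishability proofs [16]. Replace a node by a machine that answers requests for the values of its children. Repeated requests are answered from memory and are not counted.

The machine starts *closed*. On request number $d\le Q$, a closed machine stays closed with probability $1-1/Q$ and returns a uniform symbol. Otherwise, or if $d>Q$, it *opens* and obtains its own value $u$. An open machine, including one that has just opened, returns $p$ with probability proportional to

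$$
P_u(p_1,\dots,p_{d-1},p)-\nu_d,
$$

where $p_1,\dots,p_{d-1}$ are its earlier answers.

We check by induction that it answers $p_1,\dots,p_d$ and is closed with probability $\nu_d$, and gives these answers and is open with probability $P_u(p_1,\dots,p_d)-\nu_d$. The first claim is immediate. For the second, the probability of answering $p_1,\dots,p_{d-1}$ and being open at the $d$-th answer is

$$
P_u(p_1,\dots,p_{d-1})-b\nu_d,
$$

which is exactly the sum of the weights above. Thus the machine has the same answer probabilities as the true node for every request sequence, and hence also under adaptive requests.

*Step 4: replacing all nodes.* Make the replacement at depth $K-1$, then at depth $K-2$, and so on up to the root. A machine that opens requests its own value from its parent, except that the root reads $z_0$.

When we replace depth $j$, the values at that depth are fixed functions of $z_0$ and the orderings at smaller depths. Given these, the orderings at depth $j$ are independent, and the procedure together with the deeper machines is an adaptive requester. By Step 3, each replacement preserves the joint law of $(z_0,V)$.

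Suppose the machines at some depth receive $s$ requests in expectation. At most $s/Q$ of them open by chance, and at most $s/Q$ open by receiving more than $Q$ requests, both in expectation. Each opening sends one request upward. Depth $K-1$ receives at most $q$ requests, so the root opens with probability at most $q(2/Q)^K\le1/8$.

A run in which the root stays closed never reads $z_0$. The probability that the root stays closed and $z_0\in V$ is therefore at most $\mathbb E|V|/b$. Averaging over the list and adding the two exceptional probabilities proves the lemma. ∎

**The cost of an algorithm.** Before time $1$, the real process depends on the instance only through the algorithm's simulator calls. So Lemma 8 applies to the set $V$ of indices $u$ for which relay $(0,u)$ acts. Each incentive produces at most $\gamma$ such actions in expectation, so $\mathbb E|V|\le\gamma\,\mathbb E|M|$.

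The target $(z_0,\dots,z_K)$ has no exogenous rate. It can act only in one of two cases:

- $z_0\in V$;
- some influencer $(j,u,i)$ with $u\ne z_{j-1}$ is incentivized before time $j+1$, and $\Gamma_j(u,i)=z_j$.

Given the instance and everything before time $j+1$, the rows of $\Gamma_j$ are independent and uniform, and $z_j$ depends only on row $z_{j-1}$. Each incentivized influencer in the second case therefore has the required entry with probability $\gamma/b$. An expected loss of at most $1/2$ forces

$$
\frac12\le\frac14+\frac{2\gamma}{b}\,\mathbb E|M|.
$$

Hence $\mathbb E|M|\ge b/(8\gamma)$ on average over the instances, and so in some instance. Finally,

$$
\gamma B\le(K+2)\big(1+\ln(20(K+1))\big)\le5(K+2)\ln(K+2),
$$

which gives part 2. ∎

## F Proof of Proposition 7

Dinur and Steurer [7] proved that, for every fixed $\delta>0$, approximating set cover on $Q$ elements within $(1-\delta)\ln Q$ is NP-hard.

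Given a set cover instance, create a target for each element and an influencer for each set. Only influencers can be incentivized. Each affects the elements of its set with weight $2\ln(10Q)$. Take $T=1$, $\kappa(t)=e^{-t}$ and no exogenous activity. The loss indicates that some target never acts.

If a cover of size $B$ is incentivized at time $0$, each target stays silent with probability at most $1/(10Q)$. Thus $(B,1/10)$ is attainable, with $W$ polynomial in the size of the set cover instance.

Run the assumed algorithm on a simulation of this network for each candidate $B$, stopping runs that exceed a suitable quasi-polynomial time bound. For the optimal $B$, Markov's inequality shows that an unstopped run has, with probability at least $1/4$, no silent target and at most $\frac45B\ln Q$ incentives. The incentivized sets then form a cover. Repetition gives a randomized quasi-polynomial-time $\frac45\ln Q$-approximation for set cover, and the claim follows. ∎
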